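# Square-Root Simulator Complexity for Reinforcement Learning from Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from demonstrations in large Markov decision processes, when the expert's occupancy measure is close to a mixture of $n$ known features. The primal-dual method of Kamoutsi, Banjac and Lygeros has a simulator budget at least linear in $n$, and uses the demonstrations only to estimate the expert's costs. We ask how much can be saved by letting the demonstrations decide where to simulate. With no additional assumption on the features, $\tilde O(\varepsilon^{-3})$ demonstrations reduce the budget for accuracy $\varepsilon$ to $\tilde O(\sqrt n/\varepsilon^3)$ calls. For small $\varepsilon$, both quantities are optimal up to logarithmic factors. With slightly fewer demonstrations, $\Omega(n)$ calls are necessary. With as many as $n^{1-\zeta}$ demonstrations, for any fixed $\zeta>0$, the rate $\sqrt n/\varepsilon^3$ still cannot be improved.

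## 1 Introduction

In *learning from demonstrations* (LfD), an agent observes an expert and must perform comparably well under an unknown cost. Apprenticeship learning requires the agent to match the expert on every cost in a known class (Abbeel & Ng, 2004). This requirement is a linear program over occupancy measures (Syed et al., 2008).

To treat large state spaces, Kamoutsi, Banjac and Lygeros (2021), henceforth KBL, restrict the occupancy measure to mixtures of $n$ known distributions and the dual variable to a span of value features. Their guarantee is independent of the number of states. However, it uses its two sources of data very unevenly. The number of demonstrations does not depend on $n$, whereas the simulator samples every feature.

When the features represent the expert, as in Corollaries 3 and 4 of KBL, a demonstration also carries information about which features matter. A small sample cannot identify a mixture of $n$ overlapping distributions, so it is unclear whether this information is usable. This leads to our question: *how many simulator calls are needed, as a function of the number of demonstrations?*

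**Contributions.** We give an algorithm whose simulator budget grows as $\sqrt n$, from a number of demonstrations logarithmic in $n$. It returns a single stationary policy and tolerates the same kinds of approximation error as KBL.

We also prove matching lower bounds for adaptive learners that may output any policy. Fix $\zeta>0$ and let $n^{-1/2}\le\varepsilon\lesssim\log^{-3}n$. For the instance class of Section 5, the minimax number of calls is as follows, up to logarithmic factors.

| Number $m$ of demonstrations | Simulator calls |
|---|---|
| $\varepsilon^{-2}\log n\lesssim m\lesssim\min\{\varepsilon^{-3},n^{1-\zeta}\}$ | $n/(m^2\varepsilon^6)+\sqrt n/\varepsilon^3$ |
| $\varepsilon^{-3}\log n\lesssim m\le n^{1-\zeta}$ | $\sqrt n/\varepsilon^3$ |
| $m\gtrsim n\varepsilon^{-2}\log n$ | $0$ |

The last row is classical density estimation. The first two show that the exponent of $n$ drops abruptly from $1$ to $1/2$, and then stays there even for almost linearly many demonstrations.

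**Related works.** Occupancy features were used for planning by Chen et al. (2018), Abbasi-Yadkori et al. (2019), and Bas-Serrano & Neu (2020), who introduced the coherence condition used below. KBL is the closest work. Later imitation guarantees, such as those of Viano et al. (2022) and Moulin et al. (2025), instead assume structure in the dynamics or the action-value functions. We know of no earlier bound sublinear in $n$ for arbitrary occupancy features.

Demonstrations are known to reduce interaction in other models. Swamy et al. (2023) reset the learner to expert states. Tiapkin et al. (2024) obtain interaction bounds proportional to $1/m$ in tabular and linear models. In bandits, overlap between known policies can replace $n$ by a smaller effective size (McMahan & Streeter, 2009; Eldowa et al., 2024), but that size is of order $n$ in the worst case.

Our upper bound borrows mixture importance sampling (Veach & Guibas, 1995), its truncated form (Lattimore et al., 2016), and Maurey's sparsification argument (Pisier, 1981). The lower bounds borrow the bandit argument of Auer et al. (2002), moment matching as in Wu & Yang (2019), and the Hadamard obstruction to sparsity (Mirrokni et al., 2017).

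## 2 Preliminaries and Problem Setup

### 2.1 Basic Definitions and Notations

A Markov decision process (MDP) has finite state and action spaces $\mathcal X$ and $\mathcal A$, transition law $P$, initial distribution $\nu_0$ and discount $\gamma\in(0,1)$. We write $z=(x,a)$ for a state-action pair. The occupancy measure of a policy is
$$\mu_\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbf P^\pi[(x_t,a_t)=z].$$
For a cost $c$, let $V_c^\pi$ be the value function, also normalized by $1-\gamma$. The total cost is $\rho_c(\pi)=\langle\mu_\pi,c\rangle=\langle\nu_0,V_c^\pi\rangle$. Every occupancy measure satisfies $T_\gamma\mu=\nu_0$, where
$$(T_\gamma\mu)(y)=\frac1{1-\gamma}\Big(\sum_a\mu(y,a)-\gamma\sum_zP(y|z)\mu(z)\Big).$$

### 2.2 Learning from Demonstrations

The true cost lies in the convex hull $\mathcal C$ of known costs $c_1,\dots,c_{n_c}$ with $\|c_j\|_\infty\le1$. The learner seeks to minimize
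$$\delta_{\mathcal C}(\pi,\pi_E)=\max_j\big(\rho_{c_j}(\pi)-\rho_{c_j}(\pi_E)\big),$$
where $\pi_E$ is the expert. We write $\mu_E$ for its occupancy measure.

The learner receives $m$ independent expert trajectories up to time $H$. A *simulator call* at a pair $z$ returns independent draws $y\sim P(\cdot|z)$ and $x'\sim\nu_0$. We count demonstrations and calls. Computation involving only the known costs and features is not charged.

### 2.3 Technique Overview

We split each feature into two parts. On the first, it supplies at most a $1/b$ fraction of the sum of all features. These parts can be estimated together, from a batch of size proportional to $n/b$. We call the second part the feature's *signature*. A pair belongs to fewer than $b$ signatures, so each demonstrated pair nominates fewer than $b$ features for individual simulation. A sparsification argument shows that the nominated features suffice to match the expert. Balancing the two costs gives $\sqrt n$.

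For the main lower bound, we plant a few good features among many random ones. The remaining features complete the planted mixture so that, with high probability, the demonstrations reveal nothing about it.

## 3 The Linearly-Relaxed Problem

We use the architecture of KBL. The occupancy features $\phi_1,\dots,\phi_n$ are known distributions on pairs. For $\theta$ in the probability simplex $\Theta$, let $\mu_\theta=\sum_i\theta_i\phi_i$ and $\pi_\theta(a|x)\propto\mu_\theta(x,a)$, with the uniform distribution at states of zero mass.

The value features form a matrix $\Psi\in[-1,1]^{\mathcal X\times n_u}$ with rows $\psi_x$. Let $u_\lambda=\Psi\lambda$, where $\lambda\in\Lambda=\{\lambda:\|\lambda\|_2\le\beta/\sqrt{n_u}\}$ and $\beta\ge2$. Put $C=2\beta/(1-\gamma)$ and $r_\theta=\nu_0-T_\gamma\mu_\theta$. Maximizing the reduced Lagrangian of KBL over its dual variables gives
$$G(\theta)=\max_j\langle\mu_\theta-\mu_E,c_j\rangle+\max_{\lambda\in\Lambda}\langle r_\theta,u_\lambda\rangle.$$

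The two approximation errors are
$$\eta=\min_{\theta\in\Theta}\|\mu_\theta-\mu_E\|_1,\qquad 
\varepsilon_u=\sup_{\theta,j}\min_{\lambda\in\Lambda}\big|\langle r_\theta,V_{c_j}^{\pi_\theta}-u_\lambda\rangle\big|.$$
The second covers both settings of KBL.

- *Strong features.* If every $V_{c_j}^{\pi_\theta}$ is uniformly within $\varepsilon'$ of some $u_\lambda$, then $\varepsilon_u\le2\varepsilon'/(1-\gamma)$.
- *Coherence.* If for all $\theta$ and $\|u\|_\infty\le2$ some $\lambda\in\Lambda$ has $\langle r_\theta,u-u_\lambda\rangle=0$, then $\varepsilon_u=0$.

From a call at $z=(x,a)$ we form the vector
$$Y=\frac{(1-\gamma)\psi_{x'}+\gamma\psi_y-\psi_x}{2\sqrt{n_u}},\qquad\|Y\|_2\le1.$$
Let $f_i$ be its mean when $z\sim\phi_i$.

**Proposition 1.** *For every $\theta\in\Theta$,*
$$\delta_{\mathcal C}(\pi_\theta,\pi_E)\le G(\theta)+\varepsilon_u,\qquad G(\theta)\le C\|\mu_\theta-\mu_E\|_1,$$
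$$G(\theta)=\max_j\langle\mu_\theta-\mu_E,c_j\rangle+C\Big\|\sum_i\theta_if_i\Big\|_2.\tag{1}$$

This rearranges estimates of KBL, and a proof is included in Appendix A. By (1), the simulator is needed only for the vectors $f_i$. Our algorithm may leave most of them partly unestimated.

## 4 Algorithm and Finite-Sample Analysis

### 4.1 Demonstration-Guided Simulation

For $\varepsilon,\delta\in(0,1)$, set
$$\tau=\frac{\varepsilon}{16C},\qquad s=\Big\lceil\frac4{\tau^2}\log\frac{4(n+n_c+1)}\delta\Big\rceil,\qquad b=\max\{1,\sqrt{n/s}\}.$$
Let $\bar\phi=\frac1n\sum_i\phi_i$. The signature of feature $i$ and its mass are
$$\Sigma_i=\{z:\phi_i(z)>(n/b)\bar\phi(z)\},\qquad h_i=\phi_i(\Sigma_i).$$
When $h_i>\tau$, put $m_i=\lceil2s/h_i\rceil$.

**Algorithm 1**

1. For each trajectory $t\le m$, draw a time $l\ge0$ with probability $(1-\gamma)\gamma^l$. Let $z_t$ be the pair at that time, or a null symbol of zero cost if $l>H$. Set $\hat\rho_j=\frac1m\sum_tc_j(z_t)$.
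2. Form the shortlist $\mathcal S$ of all $i$ with $h_i>\tau$ such that either $m_i>m$, or $z_t\in\Sigma_i$ for some $t\le m_i$.
3. Make $\lceil sn/b\rceil$ calls at independent pairs $z\sim\bar\phi$. For every $i$, let $\hat f_i$ be the sample average of $\mathbf 1\{z\notin\Sigma_i\}\,Y\phi_i(z)/\bar\phi(z)$.
4. For each $i\in\mathcal S$, make $\lceil sh_i^2\rceil$ calls at independent pairs from $\phi_i(\cdot\,|\,\Sigma_i)$. Add the sample average of $h_iY$ to $\hat f_i$.
5. Let $d_i=h_i\mathbf 1\{i\notin\mathcal S\}$. Output $\pi_{\hat\theta}$, where $\hat\theta$ minimizes over $\Theta$ the convex function
$$\hat G(\theta)=\max_j\big(\langle\mu_\theta,c_j\rangle-\hat\rho_j\big)+C\Big\|\sum_i\theta_i\hat f_i\Big\|_2+C\langle\theta,d\rangle.$$

The last term penalizes signature mass that was never simulated. A feature with a small signature inspects more demonstrations before it is left off the shortlist, but it is also cheaper to simulate. All calls can be issued in one batch.

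### 4.2 Sample Complexity

**Theorem 1.** *Let $m\ge s$ and $H\ge\log(1/\tau)/(1-\gamma)$. Algorithm 1 makes at most*
$$14s^{3/2}\sqrt n+\frac{8s^3n}{m^2}\,\mathbf 1\{m<2s/\tau\}$$
*simulator calls. With probability at least $1-\delta$,*
$$\delta_{\mathcal C}(\pi_{\hat\theta},\pi_E)\le\varepsilon+\frac{6\beta}{1-\gamma}\eta+\varepsilon_u.$$

The proof is in Appendix B. With $L=\beta/((1-\gamma)\varepsilon)$, the theorem needs $\tilde O(L^3)$ demonstrations and $\tilde O(L^3\sqrt n)$ calls. KBL use $\tilde O(\varepsilon^{-2})$ demonstrations and $\tilde O(L^2n+Ln^{3/2})$ calls. As in their Corollaries 3 and 4, our benchmark is the expert. It equals the optimal apprenticeship value when the expert is optimal for the true cost.

The value features are essential. Take $n/2$ equally likely initial states, each with one unknown good action and one bad action. A learner with $n/4$ demonstrations and calls in total must guess at half of the states.

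With $\tilde O(nL^2)$ demonstrations, no calls are needed. Among $M$ candidate distributions, the minimum-distance estimator has $\ell_1$ error at most three times the best error plus $O(\sqrt{\log(M/\delta)/m})$, with probability $1-\delta$ (Devroye & Lugosi, 2001). Apply it to the $z_t$ and a $\tau$-net of $\Theta$ of size at most $(3/\tau)^n$, and then use Proposition 1.

## 5 Lower Bounds

Call an instance *exact* if:

- $\gamma=1/2$, $\beta=2$ and $n_u=1$, with at most $n$ occupancy features and at most $n$ costs;
- $\eta=0$ and coherence holds;
- the expert is stationary and optimal for the true cost, whose optimal value function is some $u_\lambda$.

Let $N^\star(n,m,\varepsilon)$ be the smallest budget of calls with which some learner achieves $\mathbf E\,\delta_{\mathcal C}(\hat\pi,\pi_E)\le\varepsilon$ on all exact instances. The learner sees $m$ untruncated demonstrations, may choose its calls adaptively, and may output a history-dependent policy.

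**Theorem 2 (Few demonstrations).** *There is an absolute constant $c_*>0$ such that, if $n\ge\varepsilon^{-2}$ and $\varepsilon^{-2}\le m\le c_*\varepsilon^{-3}$, then*
$$N^\star(n,m,\varepsilon)\ge\frac{c_*\,n}{m^2\varepsilon^6}.$$

Thus the increase from $\varepsilon^{-2}$ to $\varepsilon^{-3}$ demonstrations is necessary for any budget sublinear in $n$.

**Theorem 3 (Many demonstrations).** *For every $\zeta\in(0,1)$ there is $c_\zeta>0$ such that, for all sufficiently large $n$, all $n^{-1/2}\le\varepsilon\le c_\zeta/\log^3n$ and all $m\le n^{1-\zeta}$,*
$$N^\star(n,m,\varepsilon)\ge\frac{c_\zeta\sqrt n}{\varepsilon^3\log^{10}n}.$$

The proofs are in Appendices C and D. The matching upper bounds follow from Theorem 1 with accuracy $\varepsilon/2$ and failure probability $\varepsilon/4$, since $\delta_{\mathcal C}\le2$.

## A Proof of Proposition 1

Let $V=V_c^{\pi_\theta}$. Averaging its Bellman equation over the state marginal of $\mu_\theta$ gives $\langle T_\gamma\mu_\theta,V\rangle=\langle\mu_\theta,c\rangle$, which is Lemma 2 of KBL. Hence $\rho_c(\pi_\theta)=\langle\mu_\theta,c\rangle+\langle r_\theta,V\rangle$, and the first inequality follows.

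Since $T_\gamma\mu_E=\nu_0$, we have $G(\theta)=\max_{j,\lambda}\langle\mu_\theta-\mu_E,c_j-T_\gamma^*u_\lambda\rangle$. Also $\|u_\lambda\|_\infty\le\beta$, so
$$\|c_j-T_\gamma^*u_\lambda\|_\infty\le1+\beta\frac{1+\gamma}{1-\gamma}\le C.$$
This gives the second inequality.

Finally, $\sum_i\theta_if_i=\frac{1-\gamma}{2\sqrt{n_u}}\Psi^\top r_\theta$, and maximizing over the ball $\Lambda$ gives (1). ∎

## B Proof of Theorem 1

We use the vector Bernstein inequality (Pinelis, 1994). Independent centered Euclidean vectors with $\|\xi_t\|\le M$ and $\sum_t\mathbf E\|\xi_t\|^2\le v$ satisfy
$$\mathbf P\Big[\Big\|\sum_t\xi_t\Big\|\ge r\Big]\le2\exp\Big(-\frac{r^2}{2v+2Mr/3}\Big).$$
By the choice of $s$, for independent $X_t$ we therefore have
$$\|X_t\|\le\frac1{s\tau},\quad\sum_t\mathbf E\|X_t\|^2\le\frac1s
\quad\Longrightarrow\quad\Big\|\sum_t(X_t-\mathbf EX_t)\Big\|\le\tau,\tag{2}$$
except with probability $\delta/(2(n+n_c+1))$. The hypotheses hold in particular if $\|X_t\|\le1/s$ and $\sum_t\mathbf E\|X_t\|\le1$. We apply (2) at most $2(n+n_c+1)$ times.

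**Counting the calls.** If $n\le s$, all signatures are empty and there are $sn\le s^{3/2}\sqrt n$ calls. Otherwise, step 3 uses at most $2s^{3/2}\sqrt n$ calls. Each $i\in\mathcal S$ uses at most $2sh_i^2$ more, because $sh_i^2\ge1$.

If $i\in\mathcal S$ and $m_i>m$, then $\tau<h_i<2s/m$. Such features exist only when $m<2s/\tau$, and together they use at most $8s^3n/m^2$ calls.

Charge every other $i\in\mathcal S$ to an index $t\le m_i$ with $z_t\in\Sigma_i$. Since $m_i\le3s/h_i$, we have $h_i\le\min\{1,3s/t\}$. Each $t$ is charged fewer than $b$ times. These features therefore use at most
$$2sb\sum_{t\ge1}\min\{1,9s^2/t^2\}\le12s^2b=12s^{3/2}\sqrt n$$
calls.

**Bounding the estimation error.** In step 3, the importance weights are at most $n/b$ and have mean at most one, so (2) applies to each average. In step 4, condition on the shortlist. The summands have norm at most $1/(sh_i)\le1/(s\tau)$ and total second moment at most $1/s$, so (2) applies again. An omitted signature contributes at most $h_i$ to $f_i$. Hence $\|\hat f_i-f_i\|\le2\tau+d_i$ for all $i$.

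On non-null pairs, the law $\mu'$ of $z_t$ satisfies $\mu'\le\mu_E$, with missing mass $\gamma^{H+1}\le\tau$. Thus (2) gives $|\hat\rho_j-\rho_{c_j}(\pi_E)|\le2\tau$. By (1), for all $\theta$,
$$G(\theta)-2\tau(1+C)\le\hat G(\theta)\le G(\theta)+2\tau(1+C)+2C\langle\theta,d\rangle.\tag{3}$$

**Constructing a mixture with a small penalty.** Let $\mu^*=\mu_{\theta^*}$ attain $\eta$. For the analysis only, attach independent labels to the samples. Given $z_t=z$, let $J_t=i$ with probability
$$\frac{\theta_i^*\phi_i(z)}{\max\{\mu^*(z),\mu'(z)\}},$$
and otherwise leave the sample unlabelled. Null samples are unlabelled. Then $\mathbf P[J_t=i,\ z_t\in\Sigma_i]=\theta_i^*h_i'$, where
$$h_i'=\sum_{z\in\Sigma_i}\phi_i(z)\frac{\mu'(z)}{\max\{\mu^*(z),\mu'(z)\}}\le h_i$$
and $0/0=1$. Moreover,
$$\sum_i\theta_i^*(h_i-h_i')\le\sum_z(\mu^*(z)-\mu'(z))_+\le\eta/2+\tau.\tag{4}$$

Consider the deterministic set $\mathcal R=\{i:h_i>\tau,\ m_i\le m,\ h_i'\ge h_i/2\}$, and define
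$$\tilde\theta_i=\frac{\#\{t\le m_i:J_t=i,\ z_t\in\Sigma_i\}}{m_ih_i'}\quad(i\in\mathcal R),\qquad\tilde\theta_i=\theta_i^*\quad(i\notin\mathcal R).$$
If $i\in\mathcal R$ and $\tilde\theta_i>0$, then $i\in\mathcal S$ and $d_i=0$. If $i\notin\mathcal R$, then $h_i\le\tau$, or $i\in\mathcal S$, or $h_i<2(h_i-h_i')$. So (4) yields $\langle\tilde\theta,d\rangle\le\eta+3\tau$.

We have $\mathbf E\tilde\theta=\theta^*$, and $m_ih_i'\ge s$ on $\mathcal R$. For fixed vectors $g_i$ of norm at most one, $\sum_{i\in\mathcal R}\tilde\theta_ig_i$ is therefore a sum over $t$ of independent vectors of norm at most $1/s$. Their expected norms sum to at most one. By (2),
$$\Big\|\sum_i(\tilde\theta_i-\theta_i^*)g_i\Big\|\le\tau.$$
Apply this with $g_i=1$, with $g_i=f_i$, and with $g_i=\langle\phi_i,c_j\rangle$ for each $j$. The first choice shows that $\bar\theta=\tilde\theta/\|\tilde\theta\|_1$ is within $\tau$ of $\tilde\theta$ in $\ell_1$. Consequently, by Proposition 1,
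$$\langle\bar\theta,d\rangle\le\eta+4\tau,\qquad G(\bar\theta)\le C\eta+2\tau(1+C).$$

**Combining the bounds.** Using (3), $\hat G(\hat\theta)\le\hat G(\bar\theta)$ and $C\ge4$, we get
$$G(\hat\theta)\le3C\eta+6\tau(1+C)+8C\tau\le3C\eta+\varepsilon.$$
Proposition 1 completes the proof. ∎

## C A Common Construction and Proof of Theorem 2

### C.1 The Common Construction

We allow state-dependent action sets, which can be padded with duplicate actions. Every trajectory starts at a fixed state $x_0$. At time 2 it plays a *final pair* and moves to one of two absorbing states $x_\pm$. The probability of $x_+$ is $1/2$ for a *fair* pair and $(1+\Delta)/2$ for a *bad* pair, where $\Delta\le1/2$. Every final state has a fair action. All other transitions are known to the learner.

The value feature and the true cost are both $\psi=\mathbf 1_{x_+}-\mathbf 1_{x_-}$. The true cost of a policy is $\Delta/8$ times its probability of playing a bad pair. Hence the optimal value function is $\psi$. Our experts never play bad pairs, so they are optimal.

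The occupancy features will be occupancy measures in the *reference MDP*, where all final pairs are fair. Thus $r_\theta$ is always a multiple of $\psi$, and coherence holds with $\lambda=(u(x_+)-u(x_-))/2$.

Among the actions at $x_0$ are $K$ *gates*, where $K$ is a power of two. Let $W$ be a $K\times K$ Hadamard matrix. We add $2K$ costs, equal to $\pm W_{jg}$ at gate $g$ and zero elsewhere. For a policy $\pi$, let $\mathrm{err}_g$ be its probability of playing a bad pair after gate $g$, and let $\overline{\mathrm{err}}$ be the average over $g$.

**Lemma 1.** *Suppose the expert takes each gate with probability $\omega/K$. If $\mathrm{err}_g\le h$ for all $g$ and $K=(h\Delta)^{-2}$, then*
$$\delta_{\mathcal C}(\pi,\pi_E)\ge\omega\Delta\,\overline{\mathrm{err}}/10.$$

*Proof.* Let $p$ be the vector of gate probabilities of $\pi$, and let $v=p-(\omega/K)\mathbf 1$. The gate costs give
$$2\delta_{\mathcal C}\ge\|Wv\|_\infty\ge\|v\|_2\ge\|v\|_1/\sqrt K.$$
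The true cost gives
$$8\delta_{\mathcal C}/\Delta\ge\sum_gp_g\,\mathrm{err}_g\ge\omega\,\overline{\mathrm{err}}-h\|v\|_1\ge\omega\,\overline{\mathrm{err}}-2\delta_{\mathcal C}/\Delta.\qquad∎$$

### C.2 Proof of Theorem 2

Let $K$ be the largest power of two below $(80\varepsilon)^{-2}$, and set
$$h=\frac K{4m},\qquad\Delta=\frac1{h\sqrt K},\qquad q=\lfloor n/K\rfloor.$$
For small $c_*$, the hypotheses give $h\le1$, $\Delta\le1/2$, $q\ge4$ and $2K+1\le n$.

After one intermediate step, gate $g$ reaches a final state $y_g$ with probability $h$. Otherwise it reaches a final state with a single fair action. Of the $q$ actions at $y_g$, one is fair, chosen uniformly and independently for each $g$. There is a feature for each choice of a gate $g$ and an action at $y_g$. The expert takes a uniform gate and then the fair action. The instance is exact.

Suppose the learner makes at most $Kq/(64\Delta^2)$ calls. Then at most $K/8$ of the states $y_g$ receive more than $T=q/(8\Delta^2)$ calls. Each $y_g$ appears in a demonstration with probability at most $mh/K=1/4$.

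Fix $g$. Condition on the other fair actions and on demonstrations that miss $y_g$. Abort the learner if it tries to exceed $T$ calls at $y_g$. Otherwise, let $\hat a$ be an action drawn from its output policy at $y_g$.

Let $\mathbf P_a$ be the law when action $a$ is fair, and $\mathbf P_0$ the law when all actions at $y_g$ are bad. If $N_a$ counts the calls to $(y_g,a)$, then $\mathrm{KL}(\mathbf P_0\|\mathbf P_a)\le\Delta^2\mathbf E_0N_a$. Pinsker's and Jensen's inequalities give
$$\frac1q\sum_a\mathbf P_a[\hat a=a]\le\frac1q+\sqrt{\frac{\Delta^2T}{2q}}\le\frac12.$$
Hence $\mathbf E\,\overline{\mathrm{err}}\ge h(1-\frac18-\frac14-\frac12)=h/8$. Lemma 1 gives $\mathbf E\delta_{\mathcal C}\ge1/(80\sqrt K)>\varepsilon$. Finally, $Kq/(64\Delta^2)$ is of order $n/(m^2\varepsilon^6)$. ∎

## D Proof of Theorem 3

Fix an even integer $k\ge2/\zeta$, and put
$$B=8k,\qquad\ell=\lceil5\log_2n\rceil,\qquad\kappa=\frac1{10\ell^2},\qquad\omega=\frac1{32k^2\ell}.$$
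Let $\Delta$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, that is at least $4\cdot10^5k^3\ell^3\varepsilon$. For small $c_\zeta$, we have $\Delta\le1/2$. Set
$$K=\Delta^{-2},\qquad q=\Big\lfloor\sqrt{\frac n{K(1+2^B)}}\Big\rfloor,\qquad J=\frac1{32B^2\ell\Delta^2}.$$
Since $\varepsilon\ge n^{-1/2}$, we have $q=\Theta_k(\Delta\sqrt n)=\Omega_k(\ell^3)$ and $Kq^2=\Theta_k(n)$. We will show that
$$KqJ/8=\Theta_k\big(\sqrt n/(\varepsilon^3\ell^{10})\big)$$
calls are insufficient.

### D.1 The Random Instance

**Dynamics.** We use the construction of Appendix C.1. There are $K$ regions, each with $q$ states called *contexts*. Gate $g$ leads to a uniform context of region $g$. In addition, $x_0$ has one *shortcut* action leading to each context.

Each context has $q$ actions, and a context-action pair $z$ is called a *cell*. A cell leads to a uniform one of its $B$ final states $(z,v)$. Each final state has two actions $a=\pm1$.

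**Features.** A *table* selects one cell at each context of a region. In every region we fix $q^2$ tables with the following properties:

- **(T1)** Every cell lies in at most $6q$ tables.
- **(T2)** Any $q$ tables and any $q$ cells have fewer than $\ell q$ incidences.

Independent uniform tables satisfy both with positive probability. Indeed, each count is a sum $X$ of independent indicators with mean $q$. The Chernoff bound gives $\mathbf P[X\ge R]\le2^{-R}$ for $R\ge6\mathbf EX$. The total failure probability is at most $q^22^{-6q}+q^{4q}2^{-\ell q}<1$.

There are two kinds of features, at most $n$ in total.

- A *table feature* takes its region's gate, follows the table, and plays a uniform sign.
- A *local feature* $(z,\sigma)$, with $\sigma\in\{\pm1\}^B$, takes the shortcut to the context of $z$, plays $z$, and then plays $\sigma_v$ at $(z,v)$.

**Hidden variables.** *Plant* each table independently with probability $1/(32q)$. A cell is *covered* if it lies in a planted table. Each uncovered cell is independently *risky* with probability $\kappa$. All other cells are *safe*.

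For each final state, independently draw $t_{z,v}=\cos(\pi j/k)$. Here $j$ is uniform among the even elements of $\{0,\dots,2k-1\}$ if $z$ is risky, and among the odd elements if $z$ is safe. The pair $(z,v,a)$ is bad exactly when $at_{z,v}=-1$. Thus safe cells have no bad pairs, and each pair in a risky cell is bad with probability $1/k$.

**Expert.** With probability $\omega$ the expert takes a uniform gate, and otherwise it takes a uniform shortcut. It acts uniformly at contexts. At $(z,v)$ it plays $a$ with probability $(1+at_{z,v})/2$.

**Lemma 2.** *The instance is exact with probability at least $1-n^{-2}$.*

*Proof.* By Chernoff bounds, except with probability $K(e^{-q/256}+q^22^{-\ell})\le n^{-2}$, each region has at least $q/64$ planted tables and each cell lies in at most $\ell$ of them. On this event we represent $\mu_E$ as a mixture of features.

In each region, spread weight $\omega/K$ equally over the planted table features. They visit cell $z$ with total probability $\alpha_z/(Kq^2)$, where
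$$\alpha_z\le64\omega\ell=2/k^2\le1-\cos(\pi/k).$$
If $\alpha_z>0$, the cell is safe. Hence $|t_{z,v}|\le1-\alpha_z$ in every cell, and we may give the local feature $(z,\sigma)$ the nonnegative weight
$$\frac{1-\alpha_z}{Kq^2}\prod_{v=1}^B\frac12\Big(1+\frac{\sigma_vt_{z,v}}{1-\alpha_z}\Big).$$

The $\alpha_z$ average to $\omega$ within each context, so every shortcut receives probability $(1-\omega)/(Kq)$. Every cell receives probability $1/(Kq^2)$, and the mean sign at $(z,v)$ is $t_{z,v}$. The masses of $x_\pm$ also agree with the expert's. Thus $\eta=0$. The other requirements were checked in Appendix C.1. ∎

Call the demonstrations *sparse* if they visit each cell fewer than $k$ times. This fails with probability at most $Kq^2(m/(Kq^2))^k=O_k(1/n)$.

**Lemma 3.** *Given sparse demonstrations, the planted tables and the set of risky cells have their prior joint law. Given these as well, the $t_{z,v}$ are independent, and those at unvisited final states have their prior laws.*

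*Proof.* Only the demonstrated signs depend on the hidden variables. Their likelihood is a product over $(z,v)$ of polynomials in $t_{z,v}$ of degree less than $k$. A trigonometric polynomial of degree less than $k$ has the same average over any $k$ equally spaced angles. So each factor has the same mean whether its cell is safe or risky. The claims follow from Bayes' rule and the product form. ∎

### D.2 What the Simulator Reveals

Fix sparse demonstrations, a region $g$, and the hidden variables of all other regions. Throughout this subsection, probabilities are conditional on these, and cells and tables belong to region $g$. Only calls at final pairs are informative. We attribute each such call to its cell, its context and its region.

After the learner stops, run its policy from gate $g$ to obtain a *test pair* $(\hat z,\hat v,\hat a)$. The *transcript* consists of the learner's randomness, the calls and answers, and the test pair. Given the rest of the transcript, the test pair is independent of the hidden variables, because all transitions leading to it are known.

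Let $I$ be the set of planted tables, and $\mathbf P_I$ the law of the transcript given $I$. For a final pair $\xi$, let $L_\xi=\prod(1+\Delta o)$, where the product runs over its answers $o=\pm1$ so far. Define
$$R_z=\mathbf E\Big[\prod_{\xi\text{ bad in }z}L_\xi\Big],\qquad Q_z=1-\kappa+\kappa R_z.$$
In this expectation the $L_\xi$ are held fixed, and $(t_{z,v})_v$ has its law given the demonstrations and that $z$ is risky. By Lemma 3, at any time the density of $\mathbf P_I$ relative to fair answers in region $g$ is
$$Z_I=\prod_{z\text{ not covered by }I}Q_z.\tag{5}$$

If cell $z$ has received $N_z$ calls, its *load* is $\min\{1,\Delta^2N_z\}$. The load of a set of cells is the sum of their loads.

**Lemma 4.** *Fix $I$ and a set $S$ of cells covered by $I$. With $\mathbf P_I$-probability at least $1-e^{-\ell}$, we have $\prod_{z\in S}Q_z\ge1/2$ at all times when $S$ has load at most $\ell^2$.*

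*Proof.* A call to $z\in S$ multiplies $R_z$ by $1+o\Delta'$, where $\Delta'\in[0,\Delta]$ is determined before the answer and $o$ is a fair sign. The reciprocal of this factor has mean $1/(1-\Delta'^2)\le e^{2\Delta^2}$. Thus
$$M_z=\tfrac12\big(1+R_z^{-1}e^{-2\Delta^2N_z}\big)$$
is a positive supermartingale starting at one. So is $\prod_{z\in S}M_z$, because a call changes at most one factor. By Ville's inequality, this product stays below $e^\ell$ with probability at least $1-e^{-\ell}$.

The arithmetic-geometric mean inequality gives
$$Q_z\ge\max\{R_z^\kappa,\,1-\kappa\},\qquad M_z\ge\max\{R_z^{-1/2}e^{-\Delta^2N_z},\,1/2\}.$$
Therefore
$$Q_z^{-1/(2\kappa)}\le\min\{R_z^{-1/2},2\}\le M_z\min\{e^{\Delta^2N_z},4\}\le M_ze^{2\,\mathrm{load}(z)}.$$
Multiplying over $S$ gives $\prod_{z\in S}Q_z^{-1}\le e^{2\kappa(\ell+2\ell^2)}<2$. ∎

**Lemma 5.** *With probability at least $7/8-q^2e^{-\ell}$, no planted table reaches load $\ell$ during the first $q/\Delta^2$ calls to the region.*

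*Proof.* Let $A_i$ be the event that table $i$ reaches load $\ell$ during these calls. The cell loads lie in $[0,1]$ and sum to at most $q$. Under these constraints, the total load of any $q$ tables is maximized by giving $q$ cells load one. So (T2) implies that fewer than $q$ of the events $A_i$ occur.

Let $i\in I$, and let $S$ consist of the cells covered by $i$ and by no other planted table. When table $i$ first reaches load $\ell$, the load of $S$ is at most $\ell+1\le\ell^2$. At that stopping time, (5) and Lemma 4 give $Z_I\le2Z_{I\setminus\{i\}}$, outside an event of $\mathbf P_I$-probability at most $e^{-\ell}$. Hence
$$\mathbf P_I[A_i]\le2\mathbf P_{I\setminus\{i\}}[A_i]+e^{-\ell}.$$
The prior odds of planting $i$ are at most $1/(16q)$. Averaging over $I$ gives
$$\mathbf P[A_i,\ i\in I]\le\frac{\mathbf P[A_i]}{8q}+e^{-\ell}.$$
Summing over $i$ proves the lemma. ∎

Let $\mathcal E_g$ be the event that all of the following hold:

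1. Region $g$ receives at most $q/\Delta^2$ calls.
2. The context of $\hat z$ receives at most $J$ calls.
3. No demonstration visits $(\hat z,\hat v)$.

**Lemma 6.** *The test pair is bad with probability at least $\frac{\kappa}{4ek}\big(\mathbf P[\mathcal E_g]-\frac14\big)$.*

*Proof.* Given the hidden variables, successive answers at a final pair are independent, with mean $0$ or $\Delta$. Apply the maximal Hoeffding inequality and the bound $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. Except with probability $4Bq^2e^{-\ell}$, every final pair with at most $J$ calls satisfies
$$|\log L_\xi|\le\Delta\sqrt{2J\ell}+2J\Delta^2\le\frac1{2B}.\tag{6}$$
Let $\mathcal F$ be the event that no demonstration visits $(\hat z,\hat v)$ and that $|\log L_\xi|\le1/(2B)$ for all final pairs of $\hat z$. This event depends only on the transcript.

Let $I^z$ be $I$ with all tables through $z$ removed, and let $S_z$ be the set of cells covered by $I$ but not by $I^z$. Define $\mathcal G$ to be the event on which:

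- $\mathcal E_g$ and (6) hold;
- the conclusion of Lemma 5 holds;
- every cell lies in at most $\ell$ planted tables;
- the conclusion of Lemma 4 holds for every $S_z$.

A union bound gives $\mathbf P[\mathcal G]\ge\mathbf P[\mathcal E_g]-1/4$ for large $n$. On $\mathcal G$, the event $\mathcal F$ holds. Moreover, each $S_z$ is contained in at most $\ell$ tables of load below $\ell$, so $Z_I\le2Z_{I^z}$.

The law of $I^z$ is the law of $I$ conditioned on $z$ being uncovered. By (T1), this conditioning event has probability at least $1-6/32\ge1/2$. Therefore
$$\begin{aligned}\mathbf P[\mathcal G]&\le2\sum_z\mathbf E_I\,\mathbf P_{I^z}[\mathcal F,\ \hat z=z]\\&=2\sum_z\mathbf P[\mathcal F,\ \hat z=z\mid z\text{ uncovered}]\\&\le4\,\mathbf P[\mathcal F,\ \hat z\text{ uncovered}].\end{aligned}$$

Finally, fix $I$ and a transcript in $\mathcal F$ whose test cell is uncovered. Given only $I$ and the demonstrations, that test pair is bad with probability $\kappa/k$, by Lemma 3. Every configuration of the cell has at most $B$ bad pairs, so its likelihood factor lies in $[e^{-1/2},e^{1/2}]$. Cells are independent given $I$, so the posterior probability that the pair is bad is at least $\kappa/(ek)$. ∎

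### D.3 Completing the Proof

Suppose the learner makes at most $KqJ/8$ calls, and choose $g$ uniformly. Given sparse demonstrations, each condition defining $\mathcal E_g$ fails with probability at most $1/8$. For the first, use $J\le\Delta^{-2}$. For the second, the test context is uniform among all $Kq$ contexts and independent of the calls. For the third, $\hat v$ is uniform among $8k$ values, fewer than $k$ of which were demonstrated.

The demonstrations are sparse with probability at least $1/2$. Lemma 6 therefore gives
$$\mathbf E\,\overline{\mathrm{err}}\ge\frac12\cdot\frac38\cdot\frac\kappa{4ek}\ge\frac\kappa{60k}.$$
By Lemma 1 with $h=1$,
$$\mathbf E\,\delta_{\mathcal C}(\hat\pi,\pi_E)\ge\frac{\omega\Delta\kappa}{600k}=\frac{\Delta}{192000\,k^3\ell^3}>2\varepsilon.$$
If the learner had expected error at most $\varepsilon$ on every exact instance, Lemma 2 would bound this expectation by $\varepsilon+2n^{-2}\le2\varepsilon$. This is a contradiction. ∎

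## E Future Directions

- *Remaining ranges.* We have not determined how the budget falls to zero between $n^{1-\zeta}$ and $\tilde O(n/\varepsilon^2)$ demonstrations. Theorem 3 also does not cover constant $\varepsilon$.
- *Horizon and radius.* The lower bounds fix $\gamma$ and $\beta$, so the dependence of Theorem 1 on these parameters may be improvable.
- *Strong features.* The hard instances satisfy coherence and realizability. Exact representation of all the functions $V_{c_j}^{\pi_\theta}$ might allow fewer than $\sqrt n$ calls.
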